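# Conditional independence models for categorical data: An exact smoothness criterion for well-ordered lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list of conditional independences is usually shown to define a smooth model by writing it as a marginal log-linear model. The known conditions for doing so are only sufficient, and an interaction constrained in two margins is commonly regarded as an obstruction. We give a necessary and sufficient condition for *well-ordered* lists, in which each constrained interaction is annulled by the first statement that involves all its variables. Up to equivalence, this class contains all lists with at most one conditioning variable per statement, the models of acyclic directed mixed graphs, and the chain graph models of type II with decomposable components. A well-ordered list is smooth for all numbers of levels if and only if it is a marginal model for all numbers of levels, and this happens exactly when finitely many pairs of networks, computed from the list, are isomorphic. We exhibit a marginal model none of whose defining lists satisfies the condition of Rudas, Bergsma and Németh, and a model that is smooth exactly when one of its variables is binary.

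*Keywords:* categorical variables; chain graph models; conditional independence; marginal models; smoothness

## 1. Introduction

Hypotheses on a contingency table often consist of conditional independences stated in different marginal tables. The standard theory of maximum likelihood and of chi-squared tests requires the resulting model to be smooth. This can fail even for graphical hypotheses, such as the chain graph models of type II [1, 4].

The main tool for proving smoothness is the marginal log-linear parametrization of Bergsma and Rudas [2]; see [17] for a survey and [6] for its use with mixed graphs. Rudas, Bergsma and Németh [18] and Forcina, Lupparelli and Marchetti [9] gave sufficient conditions for a list of independences to define a marginal model. Forcina [8] and Evans [5] treated further lists by non-hierarchical parametrizations.

The study of type II models by Nicolussi and Colombi [15] brings out two gaps in this theory. First, the condition of [18] depends on how the list is written, and a redundant statement can make it fail. Second, there is no converse. In [15], singularity is inferred from an interaction being null in two margins, and in [3] such a repetition is taken to exclude a marginal parametrization; see also [5], Remark 5.6. As [3] observes, however, the underlying result ([2], Theorem 3) concerns a parametrization and does not show that the model is singular.

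This work closes both gaps for well-ordered lists, when the numbers of levels are arbitrary. Each constraint assigns a small network to the interaction that it annuls. The model is smooth on all tables exactly when different constraints always assign isomorphic networks, and it is then a marginal model. The class of well-ordered lists does not cover general margins with a non-decomposable graph, for which the problem remains open.

Section 2 recalls marginal models. Section 3 introduces well-ordered lists and their networks, and Section 4 states the criterion. Section 5 applies it to repeated interactions. The longer proofs are in the appendices.

## 2. Marginal log-linear models

Let $V$ be a finite set of variables, where $v$ has levels $0,\dots,d_v-1$ and $d_v\ge2$. A *table* is a choice of the numbers $d_v$. All distributions are strictly positive, and $u$ is the uniform one. Unions of sets are written by juxtaposition. For $L\subseteq M\subseteq V$, let $\eta_L^M$ be the log-linear interaction of $L$ in the marginal distribution $p_M$, in effect coding.

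**Definition 1.** A sequence $\mathcal H$ of subsets of $V$ is *hierarchical* if it ends with $V$ and no member is contained in an earlier one. Let $H(L)$ be its first member containing $L$. A *marginal model* is the set of distributions with $\eta_L^{H(L)}=0$ for all $L$ in a given family of non-empty sets.

A model is *smooth at a point* if it is an embedded $C^1$ submanifold near that point, and *smooth* if this holds at all its points. Marginal models are smooth, because the $\eta_L^{H(L)}$ form a smooth parametrization ([2], Theorem 2).

Consider a list $A_i\perp B_i\mid C_i$, $i=1,\dots,k$, and let $P$ be the model it defines. The *support* of statement $i$ is $M_i=A_iB_iC_i$. The statement *annuls* the sets in

$$D_i=\{L\subseteq M_i: L\cap A_i\neq\varnothing,\ L\cap B_i\ne\varnothing\},$$

and it is equivalent to $\eta_L^{M_i}=0$ for all $L\in D_i$. Put $D=\bigcup_iD_i$. Sets outside $D$ are called *free*.

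**Theorem 2.1 ([18]).** *Suppose that, for every $i$ and every $L\in D_i$,*

$$C_i\subseteq H(L)\subseteq M_i. \tag{2.1}$$

*Then $P$ is the marginal model $\eta_L^{H(L)}=0$, $L\in D$.*

**Lemma 1.** *On any table, $P$ determines $D$. In particular, adding consequences to a list does not change $D$.*

**Proof.** Let $|W|\ge2$ and $p=u(1+\theta)$, where $\theta(x_W)$ is small, non-zero and sums to zero in each argument. If $W\notin D_i$, then $p_{M_i}$ depends only on $x_{A_iC_i}$ or only on $x_{B_iC_i}$, so statement $i$ holds. If $W\in D_i$, then $p_{A_iC_i}$ and $p_{B_iC_i}$ are uniform and $p_{M_i}$ is not, so it fails. Hence $p\in P$ exactly when $W$ is free. □

## 3. Well-ordered lists and their networks

### 3.1. Well-ordered lists

Let $i(L)$ be the first index with $L\subseteq M_i$, and put $i(L)=k+1$ if there is none.

**Definition 2.** A list is *well ordered* if $L\in D_{i(L)}$ for every $L\in D$.

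The definition allows later statements to annul $L$ again, in any margin. The hierarchical sequence *of the list* consists of the supports not contained in earlier supports, followed by $V$ if needed.

**Theorem 3.1.** *Each of the following can be rewritten, effectively and independently of the table, as an equivalent well-ordered list:*

(a) *any list with $|C_i|\le1$ for all $i$;*

(b) *any list with a hierarchical sequence $\mathcal H$ such that each $L\in D$ satisfies (2.1) for at least one $i$ with $L\in D_i$, and all the graphs $G_H$, $H\in\mathcal H$, are decomposable. Here $a,b\in H$ are non-adjacent in $G_H$ when $a\in A_i$ and $b\in B_i$ for some $i$ with $C_i\subseteq H\subseteq M_i$;*

(c) *the Markov property of an acyclic directed mixed graph;*

(d) *the type II Markov property of a chain graph with decomposable components.*

The proof is in Appendix A. The class contains both smooth and singular models.

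### 3.2. Free coordinates

From now on the list is well ordered. Order the subsets of $V$ by increasing $i(L)$; for equal $i(L)$ put free sets first, and then order by size, breaking ties arbitrarily. This order $\prec$ extends inclusion. If $L\in D$ and $i=i(L)$, then $A_iC_i$, $B_iC_i$ and $C_i$ precede $L$.

We use the additive interactions of Lancaster [12]. Given $p$, put

$$q_L=\frac{p_L}{\prod_{v\in L}p_v},\qquad \theta_W=\sum_{U\subseteq W}(-1)^{|W\setminus U|}q_U .$$

Let $E_S$ denote averaging over the variables in $S$ independently, with weights $p_v$. Then $E_v\theta_W=0$ for $v\in W$.

The *free coordinates* $\omega(p)=(m,t)$ are the masses $m_y=p_v(y)$ of the non-zero levels $y$, and the entries $t$ of the $\theta_W$ at non-zero levels, for free $W$ with $|W|\ge2$. The other masses and entries are recovered from $p_v(0)=1-\sum_y m_y$ and

$$\theta_W(0_S,x)=\prod_{v\in S}\frac{-1}{p_v(0)}\ \sum_{y_S}\Big(\prod_{v\in S}m_{y_v}\Big)\,t_{(y_S,x)}, \tag{3.1}$$

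where $x$ and $y_S$ consist of non-zero levels.

Treat $m$ and $t$ as indeterminates. Define $Q_L=1$ for $|L|\le1$ and, recursively along $\prec$,

$$Q_W=\theta_W-\sum_{U\subsetneq W}(-1)^{|W\setminus U|}Q_U\quad (W\text{ free}),\qquad Q_L=Q_L^{i(L)}\quad(L\in D), \tag{3.2}$$

where

$$Q_L^i=E_{M_i\setminus L}\Big[\frac{Q_{A_iC_i}\,Q_{B_iC_i}}{Q_{C_i}}\Big],\qquad L\in D_i. \tag{3.3}$$

Every entry of these arrays is a ratio of two integer polynomials with constant term 1.

**Lemma 2.** *For a well-ordered list and a fixed table, the following are equivalent:*

(a) *$P$ is smooth at $u$;*

(b) *$Q_L^i=Q_L$ as rational functions, for all $i$ and $L\in D_i$;*

(c) *$P$ is the marginal model $\eta_L^{H(L)}=0$, $L\in D$, for the hierarchical sequence of the list.*

The proof is in Appendix B. The substance of the problem is to determine when (b) holds.

### 3.3. Networks

**Definition 3.** A *network* has finitely many nodes, each labelled by a variable and declared *outer* or *inner*, and a finite multiset of *factors*. Different nodes may have the same label. Factors are of two kinds.

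- An *edge* is a set of at least two nodes whose labels are distinct and form a free set, called its label. It *touches* its nodes.
- A *divisor* is a previously constructed prime network $B$ whose outer nodes are nodes of the present network. It touches these nodes. The inner nodes of $B$ remain private to $B$.

A network is *prime* if it is a single edge on outer nodes, or if it has inner nodes and satisfies three conditions: the inner nodes are connected to one another through factors and inner nodes, every factor touches an inner node, and every outer node is touched.

Isomorphisms fix the outer nodes and preserve labels and factors, recursively. The *size* of a network counts its inner nodes and factors, including those inside divisors at any depth.

The *value* $[N]$ is a function of the levels of the outer nodes. To compute it, multiply the $Q_W$ over the edges, divide by the values of the divisors, and average over the inner nodes.

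A connected set $K$ of inner nodes *spans* the prime network formed by $K$ and all factors touching $K$, with the other nodes touched by these factors as outer nodes. The *pieces* of $N$ are the networks spanned by the maximal connected sets, together with the single factors that touch no inner node. Thus $[N]$ is the product of the values of the pieces.

The operations in (3.3) can be carried out on networks. To multiply, glue along the common outer nodes. To average, declare outer nodes inner. To invert, turn each prime piece into a divisor, and replace each piece that is a lone divisor $B$ by the nodes and factors of $B$.

We now define a network $N_L$ with outer nodes $L$, recursively along $\prec$. If $|L|\le1$, it has no factors or inner nodes. For any other free $L$ it is a single edge. For $L\in D$ it is $N_L^{i(L)}$. Here $N_L^i$ is obtained from

$$E_{M_i\setminus L}\big[N_{A_iC_i}N_{B_iC_i}/N_{C_i}\big]$$

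by applying the following rules, in any order, for as long as possible.

**(R1)** Delete an inner node touched by no factor.

**(R2)** Suppose an inner node with label $v$ is touched by only one factor, an edge with label $W$. Delete the node and the edge, and attach a copy of $N_{W\setminus v}$ to the other nodes of the edge.

**(R3)** Delete a divisor $B$ together with a copy of it. A copy is an edge, or the network spanned by a connected set of inner nodes, that is isomorphic to $B$ with the same outer nodes. These outer nodes are kept.

The process stops, because (R2) replaces an edge by edges with earlier labels and the other rules only delete. All edge labels in $N_L$, at any depth, are $\preceq L$, so the recursion is well defined.

A network is *reduced* if no rule applies to it or, recursively, to its divisors. Pieces of reduced networks are reduced, so all the $N_L^i$ are reduced. The rules are the familiar operations of summing out and cancelling, which are also used to simplify causal formulas [19]; see [10] for the related problem of verifying such formulas.

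## 4. The smoothness criterion

Let $s\ge1$ bound the sizes of the networks $N_L^i$, and put $d^*=2+s(4s)^s$.

**Theorem 4.1.** *For a well-ordered list, the following are equivalent:*

(i) *on every table, $P$ is the marginal model $\eta_L^{H(L)}=0$, $L\in D$, for the hierarchical sequence of the list;*

(ii) *on every table, $P$ is a marginal model for some hierarchical sequence;*

(iii) *on every table, $P$ is smooth;*

(iv) *on some table with all $d_v\ge d^*$, $P$ is smooth at $u$;*

(v) *$N_L^i$ is isomorphic to $N_L$ for all $i$ and all $L\in D_i$.*

*In this case $P$ has $\sum_{L\in D}\prod_{v\in L}(d_v-1)$ degrees of freedom.*

Condition (v) is a finite computation that does not involve the table. By the theorem, its outcome does not depend on the order of the reductions, on redundant statements, or on the well-ordered list used to describe the model. We make no claim about its efficiency.

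The networks also give all the independences of the model, as d-separation does for directed acyclic graphs [11].

**Corollary 4.1.** *Suppose a well-ordered list satisfies* (v). *Then $A\perp B\mid C$ holds throughout $P$ on every table if and only if no piece of $N_{ABC}$ touches both $A$ and $B$.*

Both results are proved in Appendix C.

**Example 1.** Example 1 of [15] considers $1\perp3\mid4$ and $4\perp12\mid3$, and shows that the test (2.1) used there becomes inconclusive when $4\perp1\mid23$ is added. Putting the consequence $1\perp34$ first makes the list well ordered. Then $N_{13}$ and $N_{14}$ have no factors, $N_{134}$ is the edge $34$, and $N_{1234}$ has the edges $123$ and $34$.

The redundant statement produces the edges $123$, $23$, $34$ and the divisor $23$, which (R3) reduces to $N_{1234}$. Averaging over 2 and then 3 returns $N_{134}$ and $N_{14}$ by (R2). The statement $1\perp3\mid4$ returns $N_{134}$ and $N_{13}$. Thus (v) holds.

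**Example 2.** The type II model of Drton [4] has the well-ordered list

$$1\perp2,\qquad 1\perp4,\qquad 2\perp4\mid13,\qquad 1\perp24 .$$

The network $N_{124}$ has an inner node 3, the edges $123$ and $134$, and the divisor $13$. In $N_{124}^4$ the outer node 1 is untouched. Hence (v) fails.

**Example 3.** The order assumption cannot be dropped. Consider

$$1\perp2\mid34,\qquad3\perp4\mid56,\qquad5\perp6\mid12 .$$

The $D_i$ are disjoint, and the differential of $\eta_L^M$ at $u$ is proportional to the projection on the $L$-interactions. So $P$ is smooth at $u$ on every table, and a marginal model equal to $P$ would have to annul exactly $D$.

Let $f_v$ be non-zero contrasts and let $\varepsilon$ be small. The distribution proportional to $(1+\varepsilon f_1f_3)(1+\varepsilon f_2f_3)$ lies in $P$ and forces $3\in H(12)$. By symmetry, $34\subseteq H(12)$, $56\subseteq H(34)$ and $12\subseteq H(56)$. These three margins must therefore coincide, and they equal $V$. But the distribution proportional to $1+\varepsilon f_5(f_1+f_2)$ lies in $P$ and has $\eta_{12}^V\neq0$. So $P$ is not a marginal model.

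## 5. The criterion applied to repeated interactions

A repeated interaction can sometimes be removed by rewriting the list.

**Example 4.** Take the chain graph with component $2-3-4-5-6$ and arrows $1\to2$, $1\to3$. It violates both conditions of Theorem 4.1 of [15]: the child 3 has non-adjacent neighbours, and the non-complete set $\{4,6\}$ meets them and has no parent. Its type II model consists of the distributions

$$p(x_1)\,p(x_6)\,p(x_5\mid x_6)\,p(x_4\mid x_5)\,p(x_3\mid x_1,x_4)\,p(x_2\mid x_1,x_3).$$

This is the model of a directed acyclic graph, and so it is smooth. Theorem 4.2 of [15] therefore does not hold as stated.

The next result shows that a repetition can be harmless even when no rewriting removes it. In particular, the condition of Theorem 2.1 is not necessary, even up to equivalence of lists.

**Theorem 5.1.** *On every table, the list*

$$2\perp4\mid3,\quad3\perp5\mid4,\quad1\perp4\mid2,\quad3\perp6\mid5,\quad1\perp5\mid4,\quad2\perp6\mid3,\quad1\perp6\mid2,\quad1\perp6\mid5$$

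*defines a marginal model. Every list defining the same model contains both $1\perp6\mid2$ and $1\perp6\mid5$, and hence violates* (2.1) *for every hierarchical sequence.*

**Proof.** The list is well ordered, and the only set annulled twice is $16$. The networks of $24$, $35$, $14$, $36$, $15$ and $26$ are, in turn, the paths through consecutive labels joining the two outer nodes. The last two statements both give the path $1-2-3-4-5-6$, so Theorem 4.1 applies.

By Lemma 1, an equivalent list has the same $D$, and so one of its statements annuls $126$. A statement annuls its own support, and $D$ has no set of more than three elements, so this support is $126$. Since $12$ is free, the statement is $1\perp6\mid2$, $2\perp6\mid1$ or $12\perp6$.

Either of the last two, together with $1\perp6\mid2$, implies $2\perp6$ by the intersection property. But $P$ contains every positive Markov chain on $1,\dots,6$, and in some of these 2 and 6 are dependent. So the statement is $1\perp6\mid2$. The symmetry $v\mapsto7-v$ gives $1\perp6\mid5$. Condition (2.1) would now require $2\in H(16)\subseteq156$, which is impossible. □

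The reference to the numbers of levels in Theorem 4.1 cannot be omitted.

**Theorem 5.2.** *The list*

$$\begin{gathered}1\perp3\mid2,\quad1\perp5\mid2,\quad5\perp6\mid2,\quad3\perp5\mid4,\quad2\perp4\mid3,\\ 3\perp6\mid5,\quad1\perp4\mid5,\quad4\perp6\mid2,\quad1\perp6\mid3,\quad1\perp6\mid4\end{gathered}$$

*defines a marginal model if $d_2=2$, and a model that is not smooth at $u$ if $d_2\ge3$, whatever the other numbers of levels.*

**Proof.** The list is well ordered and only $16$ is annulled twice. No reductions occur, and $Q_{16}^9$ and $Q_{16}^{10}$ are the values of the paths

$$1-2-3-4-5-2-6\qquad\text{and}\qquad1-2-5-4-3-2-6 .$$

Regard each $\theta_{ab}$ as an operator between the spaces of mean-zero functions, and put $K=\theta_{23}\theta_{34}\theta_{45}\theta_{52}$. The two values are $1+\theta_{12}K\theta_{26}$ and $1+\theta_{12}K^*\theta_{26}$. If $d_2=2$, then $K$ acts on a one-dimensional space, so $K=K^*$.

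If $d_2\ge3$, take orthonormal mean-zero functions $f,g$ of variable 2, and mean-zero functions $h_v$ of unit norm for the other variables. Put

$$\theta_{12}=h_1f,\quad\theta_{23}=fh_3,\quad\theta_{34}=h_3h_4,\quad\theta_{45}=h_4h_5,\quad\theta_{25}=gh_5,\quad\theta_{26}=gh_6 .$$

The values are then $1+h_1h_6$ and $1$, so the rational functions differ. Both claims follow from Lemma 2. □

## Appendix A: Proof of Theorem 3.1

Statements with an empty side are omitted throughout. By Lemma 1, adding consequences does not change $D$.

**(a)** We build a sequence of consequences and place the original list after it. Call $L\in D$ *pending* if it lies in no support chosen so far. A consequence may be appended if it annuls every pending subset of its support. It suffices to show that, while pending sets exist, some such consequence annuls one of them.

Let $r$ be the least size of a pending set. For each pending $L$ of size $r$, choose a statement of the list that annuls $L$, and intersect its two sides with $L$, obtaining $A\perp B\mid C$. If this cannot be appended, some pending $L'$ lies in $AC$, say. Since $|L'|\ge r$, we must have $B=\{b\}$, $C=\{c\}$, $L=Ab$ and $L'=Ac$.

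If none of these statements can be appended, the map $L\mapsto L'$ has a cycle. Let $J(L)$ be the Kullback–Leibler divergence of $p_L$ from $\prod_{v\in L}p_v$, and let $I$ denote mutual information. For $p\in P$,

$$J(L')-J(L)=I(A;c)-I(A;b)=I(A;c\mid b)\ge0 .$$

These differences sum to zero along the cycle, so each vanishes. The intersection property then gives $A\perp b$. This statement annuls $L$, and it can be appended because no proper subset of $L$ is pending.

**(b)** A decomposable graph has a numbering in which the earlier neighbours of each vertex form a complete set. Its Markov property is equivalent to the statements that each vertex is independent of its earlier non-neighbours given its earlier neighbours [13]. Any non-complete set is annulled by the statement of its last vertex, and lies in no earlier support.

For $p\in P$, the margin $p_H$ is pairwise Markov for $G_H$, and hence globally Markov by positivity. List the statements just described for each $G_H$, in the order of $\mathcal H$, and then the original list. Each $L\in D$ is non-complete in $G_{H(L)}$, so the result is well ordered.

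**(c)** Fix a topological order. For an ancestral set $S$ with last vertex $v$, let $\mathrm{mb}(v,S)$ consist of the district of $v$ in $S$ and its parents, with $v$ removed. By [16], the model is defined by the statements that $v$ is independent of the rest of $S$ given $\mathrm{mb}(v,S)$. Order them by $|S|$.

Suppose the statement for $S$ annuls $L$, and let $S'$ be the smallest ancestral set containing $L$. Then $S'$ has the same last vertex, and $\mathrm{mb}(v,S')\subseteq\mathrm{mb}(v,S)$. So the statement for $S'$ annuls $L$, and its support is the first to contain $L$.

**(d)** Let $T$ be a component and $R$ the union of the earlier ones. The type II property requires $K\perp R\setminus\mathrm{pa}(K)\mid\mathrm{pa}(K)$ for all non-empty $K\subseteq T$, and the undirected Markov property of $T$ given $R$. For each $T$ in turn, list the statements for complete $K$ by increasing size, then the numbered statements of part (b) for $T$ conditionally on $R$, and finally the statements for the other $K$.

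Let $L\in D$, and let $T$ be the last component that it meets. If $L\cap T$ is not complete, argue as in (b). If $K=L\cap T$ is complete, then $L$ is annulled by the statement of some $K'\supseteq K$, and hence by that of $K$. The latter has the first support containing $L$. □

## Appendix B: Identities on a fixed table

For $j=1,\dots,k+1$, let $\mathcal F_j$ consist of the sets $U$ with $i(U)<j$ and the free sets with $i(U)=j$. It is an initial segment of $\prec$, and for $j\le k$ it contains $A_jC_j$, $B_jC_j$ and $C_j$.

### Proof of Lemma 2

Marginal models are smooth, so (c) implies (a).

Assume (a). For $p\in P$, induction along $\prec$ gives $Q_L(\omega(p))=q_L$, and then $Q_L^i(\omega(p))=q_L$ for all $L\in D_i$. The model contains the product distributions and, by the proof of Lemma 1, the curves $u(1+\varepsilon\theta_W)$ for free $W$. Under $\omega$, the velocities of these curves at $u$ span the coordinate space. So $\omega$ restricted to $P$ is a submersion at $u$, and $\omega(P)$ has interior points. The rational functions $Q_L^i-Q_L$ vanish there, which proves (b).

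Assume (b). Since $H(L)=M_{i(L)}$ and $L\in D_{i(L)}$ for $L\in D$, the marginal model contains $P$. Conversely, let $p$ belong to the marginal model and satisfy the first $j-1$ statements. Then $q_U=Q_U(\omega(p))$ for $U\in\mathcal F_j$, and all the denominators involved are positive. Put

$$M=M_j,\qquad r=p_{A_jC_j}\,p_{B_jC_j}/p_{C_j}.$$

For $U\subseteq M$ there are three cases.

- If $U\notin D_j$, then $r_U=p_U$.
- If $U\in D_j$ and $i(U)<j$, then $Q_U^j(\omega(p))=Q_U(\omega(p))$ gives $r_U=p_U$.
- If $U\in D_j$ and $i(U)=j$, then the $U$-interaction vanishes in both $\log r$ and $\log p_M$.

Thus $\log(r/p_M)$ is a sum of functions on margins where $r$ and $p_M$ agree. It follows that $\sum(r-p_M)\log(r/p_M)=0$, and so $r=p_M$. This is statement $j$, and (c) follows by induction. □

**Lemma 3.** *Suppose that $Q_L^i=Q_L$ for all $i<j$ and $L\in D_i$. Then $E_vQ_U=Q_{U\setminus v}$ and $[N_U]=Q_U$ for all $U\in\mathcal F_j$ and $v\in U$. If $j\le k$, then also $[N_L^j]=Q_L^j$ for $L\in D_j$.*

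**Proof.** Rules (R1) and (R3) always preserve values. Rule (R2) does so when $E_vQ_W=[N_{W\setminus v}]$. We use induction along $\prec$, the case $|U|\le1$ being trivial.

If $U$ is free, then $[N_U]=Q_U$ by definition. Apply $E_v$ to (3.2). The term $\theta_U$ vanishes, and the terms of $U'$ and $U'\cup\{v\}$ cancel in pairs, leaving $Q_{U\setminus v}$.

If $U\in D$, put $i=i(U)<j$ and $R=Q_{A_iC_i}Q_{B_iC_i}/Q_{C_i}$. For every $U'\subseteq M_i$ we have $E_{M_i\setminus U'}R=Q_{U'}$. This follows from the induction hypothesis if $U'\notin D_i$, and from the assumption if $U'\in D_i$. Hence $E_vQ_U=Q_{U\setminus v}$.

All edges met in constructing $N_U$ have labels preceding $U$, so the reductions preserve values and $[N_U]=Q_U$. The same argument applies to $N_L^j$, whose construction involves only labels in $\mathcal F_j$. □

## Appendix C: Proof of the main results

We must recover a reduced network from its value. For ordinary homomorphism counts this idea goes back to Lovász [14]. To handle divisors we work modulo a prime $\ell$, where division can be replaced by a positive power. Related modular arguments for homomorphism counts appear in [7].

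Fix $s\ge1$ and a prime $\ell$ with $2s<\ell<4s$. For a reduced network $N$ of size at most $s$, define a network $\widehat N$ without divisors as follows. Group the divisors of $N$ into classes of isomorphic ones with the same outer nodes. Replace a class of $e$ divisors $B$ by $\ell-e$ copies of $\widehat B$, attached at those nodes. Note that $\ell-e>s$.

When $B$ has inner nodes, each of these copies is called a *block*, and its inner nodes form its *interior*. The nodes of $N$ itself are the *top* nodes. The following facts hold by induction on size.

1. The interior of a block is connected. Every edge of the block meets the interior, and every attachment node lies in such an edge. This holds because $B$ is prime.
2. Every inner node of $\widehat N$ lies in at least two edges, counted with multiplicity. For a top node touched by a divisor this follows from $\ell-e\ge2$; for the other top nodes it holds because (R1) and (R2) do not apply.
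3. Every edge has multiplicity less than $\ell$. An edge on top nodes comes either from edges of $N$, with multiplicity at most $s$, or from divisors, with multiplicity $\ell-e$. It cannot come from both, because (R3) does not apply.

Isomorphisms of networks without divisors are counted as bijections of nodes.

**Lemma 4.** *Let $N,N'$ be reduced, of size at most $s$, and with the same outer nodes. If $\widehat N\cong\widehat{N'}$, then $N\cong N'$. Moreover, $\ell$ does not divide $|\mathrm{Aut}\,\widehat N|$.*

**Proof.** We use induction on the larger size, with $s$ and $\ell$ fixed. The *frontier* of a connected set of inner nodes of $\widehat N$ is the set of outer nodes of the network it spans. Call a node *deep* if it belongs to one of a family of more than $s$ pairwise disjoint connected sets that have the same frontier and span isomorphic networks. Isomorphisms preserve this property, and all interior nodes of blocks are deep.

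We claim that no top node is deep. Suppose that a top node lies in a member $K$ of such a family, with frontier $S$. There are at most $s$ inner top nodes, so another member $K'$ contains none. Being connected, $K'$ lies in the interior of a single block $\beta$, a copy of some $\widehat B$. Thus $S$ consists of nodes of $\beta$.

Suppose first that $S$ meets the interior of $\beta$. The set $K$ is connected, is adjacent to this interior and contains a top node, so it contains an attachment node of $\beta$. Any other copy of $\widehat B$ in the same class has a connected interior that is adjacent to this node and disjoint from $S$. This interior therefore lies in $K$. Hence $|K|>|K'|$, a contradiction.

Otherwise, $K'$ is the whole interior of $\beta$, and $S$ is its set of attachment nodes. Since $S$ consists of top nodes, $K$ consists of a set $K_0$ of top nodes together with the interiors of all blocks attached to a node of $K_0$. Let $B_0$ be the network spanned by $K_0$ in $N$. Then $K$ spans $\widehat{B_0}$, so $\widehat{B_0}\cong\widehat B$. Both $B_0$ and $B$ are reduced and smaller than $N$, and induction gives $B_0\cong B$. Then (R3) applies to $N$, a contradiction. The claim follows.

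An isomorphism $\widehat N\to\widehat{N'}$ therefore maps top nodes onto top nodes. It also maps blocks onto blocks, since their interiors are the connected components of the deep nodes. By induction, corresponding blocks come from isomorphic divisors, and their number $\ell-e$ determines $e$. By fact 3, the multiplicities on top nodes determine the edges and the single-edge divisors. Hence $N\cong N'$.

Finally, $\mathrm{Aut}\,\widehat N$ acts on at most $s$ inner top nodes, so the image of this action has order prime to $\ell$. The kernel has order

$$\prod(\ell-e)!\;|\mathrm{Aut}\,\widehat B|^{\ell-e},$$

where the product runs over the classes of divisors with inner nodes. This is prime to $\ell$ by induction. □

**Lemma 5.** *Let $N,N'$ be reduced networks of size at most $s$ with the same outer nodes, whose labels are distinct. If $[N]=[N']$ on a table with all $d_v\ge2+s(4s)^s$, then $N\cong N'$.*

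**Proof.** Put $\Gamma=\widehat N$ and $\Gamma'=\widehat{N'}$, and let $n_W$ and $n'_W$ count their edges with label $W$, with multiplicity. Exchanging the two networks if necessary, assume that either all these counts agree, or $n_W>n'_W$ at the $\prec$-last $W$ where they differ.

The network $\Gamma$ has at most $s\ell^s$ inner nodes, so we may identify its nodes with distinct non-zero levels of their variables. Evaluate each outer node at its own level. Set $m_y=0$ unless $y$ is an inner node of $\Gamma$.

All values are ratios of integer polynomials with constant term 1. They therefore have images in the ring

$$\mathcal A=\mathbb F_\ell[m,t]\,/\,(m_y^2,\ t_e^\ell\ \text{ for all }y,e).$$

By the Frobenius identity, an element of $\mathcal A$ with constant term 1 has $\ell$th power 1. Hence $[B]^{-e}=[B]^{\ell-e}$ for every divisor, and

$$[\Gamma]=[N]=[N']=[\Gamma']\quad\text{in }\mathcal A .$$

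Consider the monomial

$$z=\prod_{y\text{ inner in }\Gamma}m_y\prod_{e\text{ edge of }\Gamma}t_e,$$

with edges repeated according to multiplicity. It is non-zero in $\mathcal A$ by fact 3. We show that its coefficient in $[\Gamma']$ is the number of isomorphisms $\Gamma'\to\Gamma$, modulo $\ell$.

Write each edge factor as $\theta_W+(Q_W-\theta_W)$. The first summand is homogeneous linear in the $t$-coordinates of $W$. The second involves only the masses and the $t$-coordinates of earlier sets. Go through the free sets from last to first. Once all edges with labels later than $W$ have contributed their first summands, the degree in the coordinates of $W$ is at most $n'_W$. Equality requires every edge with label $W$ to contribute $\theta_W$. So the coefficient of $z$ is zero if the counts differ. If they agree, we may replace every $Q_W$ by $\theta_W$.

Now expand the average over the inner nodes of $\Gamma'$, and use (3.1) wherever an edge has a node at level 0. Consider a term contributing to $z$, and an inner node $y$ of $\Gamma$. By fact 2, $y$ occurs at least twice among the indices of the $t$-factors. Occurrences have two possible sources:

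- a node of $\Gamma'$ placed at level $y$, which costs one factor $m_y$;
- a summation index in (3.1), which costs one factor $m_y$ and supplies only one occurrence.

Since $z$ contains $m_y$ only once, exactly one node of $\Gamma'$ is placed at $y$, and no summation index equals $y$. All other non-zero levels have mass zero, so (3.1) is never used. Every inner node of $\Gamma'$ lies in an edge, so none is placed at level 0. The placement is thus a bijection onto the inner nodes of $\Gamma$. Its term equals $z$ exactly when it is an isomorphism.

The same computation with $\Gamma'=\Gamma$ shows that the coefficient of $z$ in $[\Gamma]$ is $|\mathrm{Aut}\,\Gamma|$. By Lemma 4 this is non-zero modulo $\ell$. So an isomorphism $\Gamma'\to\Gamma$ exists, and Lemma 4 gives $N\cong N'$. □

### Proof of Theorem 4.1

The implications (i) ⇒ (ii) ⇒ (iii) ⇒ (iv) are immediate.

Assume (iv). On that table, Lemma 2 gives all the identities $Q_L^i=Q_L$. Lemma 3 then gives $[N_L^i]=[N_L]$, and Lemma 5 gives (v).

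Assume (v) and fix any table. Suppose that $Q_L^i=Q_L$ has been proved for $i<j$, and let $L\in D_j$. If $i(L)=j$, then $Q_L^j=Q_L$ by definition. Otherwise $L\in\mathcal F_j$, and Lemma 3 gives

$$Q_L^j=[N_L^j]=[N_L]=Q_L .$$

By induction all the identities hold, and Lemma 2 gives (i). The degrees of freedom count the parameters set to zero. □

### Proof of Corollary 4.1

By Lemma 3 with $j=k+1$, all reductions preserve values, and $q_U=[N_U]$ on $P$ for every $U$. If no piece of $N_{ABC}$ touches both $A$ and $B$, then $q_{ABC}$ is a function of $x_{AC}$ times a function of $x_{BC}$. The independence follows.

Conversely, suppose that the independence holds on every table, and let $N'$ be a reduction of $N_{AC}N_{BC}/N_C$. The values of $N'$ and $N_{ABC}$ agree on $\omega(P)$, which has interior points, so they agree identically. Lemma 5, applied on a sufficiently large table, gives $N_{ABC}\cong N'$. Before reduction, no piece touches both $A$ and $B$, and each of the three rules preserves this property. □
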